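# Learning finitely correlated states: an elementary proof of stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitely correlated state on a spin chain can be rebuilt by linear algebra from a marginal of fixed size. Fanizza, Galke, Lumbreras, Rouzé and Winter proved that this spectral reconstruction is stable: local estimates with Hilbert–Schmidt error below $\epsilon\eta^3/(20\,tm\sqrt d)$ determine the state of $t$ sites to trace distance $\epsilon$. Here $d$ is the site dimension, $m$ is the realization dimension, and $\eta$ bounds the nonzero singular values of a correlation matrix from below. Their proof rests on operator systems and completely bounded norms. We give a short proof, for the same algorithm, from a determinant identity, the Cauchy–Schwarz inequality and Weyl's inequality. It covers general and $C^*$-finitely correlated states at once, and it shows that local error $\epsilon\eta^2/(10\,t\sqrt d)$ is enough. The exponent of $\eta$ in this bound is optimal.

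## 1 Introduction

Tomography of an arbitrary state of many spins takes exponentially many copies, so efficient methods have to use structure. On a chain, a natural assumption is that the correlations across a cut have bounded rank. The translation-invariant states with this property are the finitely correlated states (FCSs) of Fannes, Nachtergaele and Werner [2]. One sufficiently large marginal determines such a state, and a singular value decomposition turns that marginal into a matrix product formula for all the others.

The formula for $t$ sites multiplies $t$ estimated tensors, so the local precision it requires could be exponentially small in $t$. The main theorem of Fanizza, Galke, Lumbreras, Rouzé and Winter [1] says that precision of order $1/t$ suffices for their algorithm, LearnFCS.

This paper contributes the following:

- An elementary proof of that theorem, given in full in Sections 3 and 4. We expand the output in the estimation errors and recognize every term as an expectation value in independent copies of the true state.
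- A stronger bound from the same argument. The factor $m$ and one power of $\eta$ disappear, so the refinement for quantum memories in [1] needs no separate proof.
- Two supplements, not used in the main proof: the corresponding bound on a finite chain, and examples showing that the bound is sharp.

### 1.1 Background and related work

Hsu, Kakade and Zhang [3] proved total variation bounds for spectral learning of hidden Markov models. They compare the output with an exact realization written in the *estimated* singular basis. This idea is used in [1], and we use it too, on both sides of the cut. For classical processes without a hidden Markov model, Zhan, Uehara, Sun and Lee [4] and Kakade, Krishnamurthy, Mahajan and Zhang [5] express errors in terms of true histories of the process, whose evolution is controlled by probabilities. Those arguments concern other learning problems, but they are the closest classical precedents of our Lemma 3.2.

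Reconstruction of matrix product operators from local marginals is due to Baumgratz, Gross, Cramer and Plenio [6]. Holzäpfel, Cramer, Datta and Plenio [7] related it to the skeleton decomposition of a matrix [8] and studied its stability for bipartite systems. Our Lemma 3.1 is this known decomposition; see [7, Proposition 3.1]. Qin et al. [9] bound the Frobenius error of the related tensor-train cross approximation under noise. Votto et al. [10] learn matrix product operators by a different algorithm, under assumptions on correlation lengths.

The proof in [1] is the only earlier proof of the trace norm theorem that we know. It makes the memory space into an operator system, compares the resulting order norms with Euclidean norms, and invokes theorems on completely bounded norms. It also uses perturbation bounds for singular subspaces and pseudoinverses, and a quotient construction for quantum memories. None of these is needed here.

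## 2 Results

### 2.1 Models for finitely correlated states

Let $\mathbb M_n$ denote the complex $n\times n$ matrices, and let $\mathcal A_k=\mathbb M_d^{\otimes k}$, with $\mathcal A_0=\mathbb C$. Schatten norms are written $\|\cdot\|_p$. We identify $\psi\in\mathcal A_k$ with the functional $\psi(A)=\operatorname{Tr}[\psi A]$, so that $\|\psi\|_1=\max_{\|W\|_\infty\le1}|\psi(W)|$. For a linear map $C$ between matrix spaces we put
$$\|C\|_2^2=\sum_{u,v}\big\|C(|u\rangle\langle v|)\big\|_2^2 .$$
A linear map on $\mathcal A_0$ is identified with the matrix $C(1)$.

A translation-invariant state $\omega$ is a sequence of density matrices $\omega_k\in\mathcal A_k$ such that tracing out either end site of $\omega_{k+1}$ gives $\omega_k$. We write $\omega(A)=\omega_k(A)$ for $A\in\mathcal A_k$. A *realization* of dimension $m$ consists of a row vector $\rho$, a column vector $e$ and a linear map $A\mapsto\mathbb E_A\in\mathbb M_m$, with $\rho\mathbb E_{\mathbf 1}=\rho$, $\mathbb E_{\mathbf 1}e=e$ and
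$$\omega(A_1\otimes\dots\otimes A_t)=\rho\,\mathbb E_{A_1}\cdots\mathbb E_{A_t}\,e .$$
It is a *quantum realization* with memory dimension $d_{\mathcal B}$ if the underlying space is $\mathbb M_{d_{\mathcal B}}$, $\rho$ is a state, $e=\mathbf 1$, and $A\otimes B\mapsto\mathbb E_A(B)$ is completely positive.

Let $\Omega^{(n)}$ be the real matrix of the bilinear form $(P,Q)\mapsto\omega(P\otimes Q)$ on $\mathcal A_n\times\mathcal A_n$, in self-adjoint orthonormal bases. A realization of dimension $m$ factors this form through $\mathbb C^m$, so its rank is at most $m$. The state is *$s$-reconstructible* if
$$r:=\operatorname{rank}\Omega^{(s)}=\max_n\,\operatorname{rank}\Omega^{(n)} . \tag{1}$$
We abbreviate $\Omega=\Omega^{(s)}$.

**Definition 2.1** ([1]). The class $\mathcal S(m,s,\eta)$ consists of the $s$-reconstructible states that have a realization of dimension at most $m$ and for which every nonzero singular value of $\Omega$ is at least $\eta>0$. The class $\mathcal S_q(d_{\mathcal B},s,\eta)$ is defined in the same way, with a quantum realization of memory dimension at most $d_{\mathcal B}$.

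Note that $\mathcal S_q(d_{\mathcal B},s,\eta)\subseteq\mathcal S(d_{\mathcal B}^2,s,\eta)$. Also $r\eta^2\le\|\Omega\|_2^2=\|\omega_{2s}\|_2^2\le1$, and in particular $\eta\le1$.

### 2.2 Learning algorithm for finitely correlated states

We recall the algorithm of [1]. Fix self-adjoint orthonormal bases $\{L_i\}$ and $\{R_j\}$ of $\mathcal A_s$.

**Algorithm LearnFCS.** The input consists of $s$, $\eta$ and self-adjoint estimates $\hat\omega_s,\hat\omega_{2s},\hat\omega_{2s+1}$ of the corresponding marginals.

1. Form the column $\hat v_i=\hat\omega_s(L_i)$, the row $\hat w_j=\hat\omega_s(R_j)$, and, for $A\in\mathcal A_1$, the matrices
$$\hat\Omega_{ij}=\hat\omega_{2s}(L_i\otimes R_j),\qquad(\hat\Omega_A)_{ij}=\hat\omega_{2s+1}(L_i\otimes A\otimes R_j).$$
2. Let the columns of $\hat U$ be the real left singular vectors of $\hat\Omega$ with singular value at least $\eta/2$.
3. Return
$$\hat e=\hat U^{\intercal}\hat v,\qquad\hat\rho=\hat w\,(\hat U^{\intercal}\hat\Omega)^+,\qquad\hat{\mathbb K}_A=\hat U^{\intercal}\hat\Omega_A(\hat U^{\intercal}\hat\Omega)^+,$$
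where $+$ denotes the Moore–Penrose inverse.

The reconstructed operator $\omega_t^{\rm rec}\in\mathcal A_t$ is defined by
$$\omega^{\rm rec}_t(A_1\otimes\dots\otimes A_t)=\hat\rho\,\hat{\mathbb K}_{A_1}\cdots\hat{\mathbb K}_{A_t}\,\hat e .$$
We say that the input has *precision $\delta$* if $\|\hat\omega_k-\omega_k\|_2\le\delta$ for $k=s,2s,2s+1$. The estimates need not be positive, normalized or consistent with each other.

### 2.3 Main theorems

**Theorem 2.2.** Let $\omega\in\mathcal S(m,s,\eta)$, let the input have precision $\delta<\eta/2$, and put $\Delta=\delta/(\eta-2\delta)^2$. Then, for every $t\ge1$,
$$\|\omega^{\rm rec}_t-\omega_t\|_1\le(1+\Delta)^{t+3}\,(1+\sqrt d\,\Delta)^t-1 . \tag{2}$$
In particular, for $0<\epsilon\le1$,
$$\delta\le\frac{\epsilon\,\eta^2}{10\,t\sqrt d}\qquad\Longrightarrow\qquad\tfrac12\|\omega^{\rm rec}_t-\omega_t\|_1\le\epsilon . \tag{3}$$

Since $\eta\le1$ and $m,d_{\mathcal B}\ge1$, this contains both error bounds of [1, Section 2.3], with their constants.

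**Corollary 2.3** (main theorems of [1]). Let $0<\epsilon\le1$. Then $\frac12\|\omega^{\rm rec}_t-\omega_t\|_1\le\epsilon$ holds in each of the following cases:

- $\omega\in\mathcal S(m,s,\eta)$ and the input has precision $\epsilon\eta^3/(20\,tm\sqrt d)$;
- $\omega\in\mathcal S_q(d_{\mathcal B},s,\eta)$ and the input has precision $\epsilon\eta^3/(20\,td_{\mathcal B}\sqrt d)$.

Applying (3) on the event that local tomography succeeds gives the sample complexity.

**Corollary 2.4.** Suppose that a tomography routine, given $n(\delta,\gamma)$ copies of $\omega_{2s+1}$, produces an input of precision $\delta$ with probability at least $1-\gamma$. For $\omega$ in either class and $0<\epsilon\le1$, LearnFCS then reaches trace distance $\epsilon$ on $t$ sites, with the same probability, from $n\big(\epsilon\eta^2/(10\,t\sqrt d),\gamma\big)$ copies.

**Remark 2.5.** The range of $\epsilon$ is implicit in the statements of [1], whose underlying estimate assumes $\epsilon<1$. Example B.1 shows that some upper bound on $\epsilon$ is necessary.

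## 3 Mathematical tools and overview of the proof

The output is a product of $2t+3$ estimated factors. We write each as an exact factor plus an error and multiply out. Bounding the exact factors one at a time could cost a factor exponential in $t$. Instead, Lemma 3.1 merges every run of exact factors into a single marginal of $\omega$. What remains is a product of density matrices, contracted with the errors. Lemma 3.2 bounds it in terms of the errors alone.

In this section, $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$ are any two orthonormal families in $\mathcal A_s$. For $B\in\mathcal A_k$, $k\ge0$, define a row $x_B$, an $r\times r$ matrix $H_B$ and a column $y_B$ by
$$(x_B)_b=\omega(B\otimes X_b),\qquad(H_B)_{ab}=\omega(Y_a\otimes B\otimes X_b),\qquad(y_B)_a=\omega(Y_a\otimes B). \tag{4}$$
We omit the subscript when $B=1\in\mathcal A_0$. For example, $H_{ab}=\omega(Y_a\otimes X_b)$.

### 3.1 Gluing marginals

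**Lemma 3.1.** Suppose that (1) holds and $H$ is invertible. Then, for all $P\in\mathcal A_k$ and $Q\in\mathcal A_l$ with $k,l\ge0$,
$$\begin{aligned}x_PH^{-1}y_Q&=\omega(P\otimes Q),&\qquad x_PH^{-1}H_Q&=x_{P\otimes Q},\\ H_PH^{-1}y_Q&=y_{P\otimes Q},&\qquad H_PH^{-1}H_Q&=H_{P\otimes Q}.\end{aligned}$$
In particular, $xH^{-1}y=1$.

*Proof.* The matrix
$$\begin{pmatrix}H&y_Q\\ x_P&\omega(P\otimes Q)\end{pmatrix}$$
has entries $\omega(P'\otimes Q')$, where $P'$ runs over $Y_1,\dots,Y_r,P$ and $Q'$ runs over $X_1,\dots,X_r,Q$. Pad each $P'$ with identities on the left, and each $Q'$ on the right, to a common length $n$. The entries do not change, so the rank is at most $\operatorname{rank}\Omega^{(n)}\le r$. Hence the determinant, which equals $\det H\cdot\big(\omega(P\otimes Q)-x_PH^{-1}y_Q\big)$, vanishes. This proves the first identity. The others follow from it, because row $a$ of $H_P$ is $x_{Y_a\otimes P}$ and column $b$ of $H_Q$ is $y_{Q\otimes X_b}$. ∎

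### 3.2 Errors as observables on independent copies

**Lemma 3.2.** Let $p\ge1$, and split $t$ sites into consecutive intervals of lengths $n_0,k_1,n_1,\dots,k_p,n_p\ge0$. Given linear maps $C_i:\mathcal A_{k_i}\to\mathbb M_r$, define $\psi\in\mathcal A_t$ by
$$\psi(B_0\otimes Z_1\otimes B_1\otimes\dots\otimes Z_p\otimes B_p)=x_{B_0}\,C_1(Z_1)\,H_{B_1}\cdots H_{B_{p-1}}\,C_p(Z_p)\,y_{B_p} \tag{5}$$
for $B_i\in\mathcal A_{n_i}$ and $Z_i\in\mathcal A_{k_i}$. Then
$$\|\psi\|_1\le\prod_{i=1}^p d^{k_i/2}\,\|C_i\|_2 .$$

*Proof.* Put $O_i(Z)=\sum_{a,b}C_i(Z)_{ba}\,X_b\otimes Y_a$. By orthonormality, $\|O_i\|_2=\|C_i\|_2$. Writing out the matrix products with (4), we see that (5) equals
$$\varphi\big(B_0\otimes O_1(Z_1)\otimes B_1\otimes\dots\otimes O_p(Z_p)\otimes B_p\big),$$
where $\varphi$ is the density matrix
$$\varphi=\omega_{n_0+s}\otimes\omega_{n_1+2s}\otimes\dots\otimes\omega_{n_{p-1}+2s}\otimes\omega_{n_p+s}.$$
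Reorder the tensor factors so that all the $B_i$ come first. Then $\psi(B\otimes Z)=\varphi(B\otimes O(Z))$, where $O=O_1\otimes\dots\otimes O_p$ is defined on $\mathbb M_D$ with $D=d^{k_1+\dots+k_p}$, and $\|O\|_2=\prod_i\|C_i\|_2$.

Let $W=\sum_{u,v=1}^DW_{uv}\otimes|u\rangle\langle v|$ satisfy $\|W\|_\infty\le1$, and put $O_{uv}=O(|u\rangle\langle v|)$. The Cauchy–Schwarz inequality, first for the state $\varphi$ and then for the sum, gives
$$|\psi(W)|^2=\Big|\sum_{u,v}\varphi(W_{uv}\otimes O_{uv})\Big|^2\le\Big(\sum_{u,v}\varphi(W_{uv}W_{uv}^\dagger\otimes\mathbf 1)\Big)\Big(\sum_{u,v}\varphi(\mathbf 1\otimes O_{uv}^\dagger O_{uv})\Big).$$
For each $u$, the operator $\sum_vW_{uv}W_{uv}^\dagger$ is a diagonal block of $WW^\dagger\le\mathbf 1$. The first factor is therefore at most $D$. The second is at most $\sum_{u,v}\|O_{uv}\|_\infty^2\le\|O\|_2^2$. Thus $\|\psi\|_1\le\sqrt D\,\|O\|_2$. ∎

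## 4 Error propagation for LearnFCS

We now prove Theorem 2.2. The only perturbation result we need is Weyl's inequality: the ordered singular values of two matrices of the same size satisfy $|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_\infty$ [11, Theorem IV.4.11].

### 4.1 Empirical bases

We have $\|\hat\Omega-\Omega\|_\infty\le\|\hat\Omega-\Omega\|_2\le\delta$. By Weyl's inequality, the first $r$ singular values of $\hat\Omega$ are at least $\eta-\delta>\eta/2$, and the others are at most $\delta<\eta/2$. So $\hat U$ has exactly $r$ columns. Let the columns of $\hat V$ be the matching right singular vectors. In (4), take the orthonormal families
$$Y_a=\sum_i\hat U_{ia}L_i,\qquad X_b=\sum_j\hat V_{jb}R_j .$$
Define $\hat x,\hat y,\hat H$ and $\hat H_A$, for $A\in\mathcal A_1$, by the same formulas (4), with the input estimates in place of $\omega$.

Then $\hat H=\hat U^{\intercal}\hat\Omega\hat V$ is the diagonal matrix of the retained singular values, and $\hat U^{\intercal}\hat\Omega=\hat H\hat V^{\intercal}$ has Moore–Penrose inverse $\hat V\hat H^{-1}$. Hence $\hat\rho=\hat x\hat H^{-1}$, $\hat{\mathbb K}_A=\hat H_A\hat H^{-1}$ and $\hat e=\hat y$. That is,
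$$\omega^{\rm rec}_t(A_1\otimes\dots\otimes A_t)=\hat x\,\hat H^{-1}\hat H_{A_1}\hat H^{-1}\cdots\hat H_{A_t}\hat H^{-1}\,\hat y . \tag{6}$$

### 4.2 Connection with tomography error

Bessel's inequality says that $\sum_i|\psi(P_i)|^2\le\|\psi\|_2^2$ for any orthonormal family $\{P_i\}$. It gives $\|x\|_2,\|y\|_2\le\|\omega_s\|_2\le1$. It also shows that $\hat x-x$, $\hat y-y$, $\hat H-H$ and the map $A\mapsto\hat H_A-H_A$ on $\mathcal A_1$ all have $2$-norm at most $\delta$.

By Weyl's inequality again, $\sigma_r(H)\ge\eta-2\delta>0$. So Lemma 3.1 applies, and $H^{-1}$ and $\hat H^{-1}$ both have operator norm at most $(\eta-2\delta)^{-1}$. Define four *errors*:
$$\begin{aligned}F(A)&=H^{-1}(\hat H_A-H_A)H^{-1},&\qquad G&=\hat H^{-1}(H-\hat H)H^{-1},\\ G_L&=H^{-1}\,y\,(\hat x-x)\,H^{-1},&\qquad G_R&=H^{-1}(\hat y-y)\,x\,H^{-1}.\end{aligned}$$
Each consists of two inverses around a term of $2$-norm at most $\delta$, so
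$$\|F\|_2,\ \|G\|_2,\ \|G_L\|_2,\ \|G_R\|_2\ \le\ \Delta . \tag{7}$$
Using $xH^{-1}y=1$ in the second line, we have
$$\begin{aligned}\hat H_A&=H_A+H\,F(A)\,H,&\qquad\hat H^{-1}&=H^{-1}+G,\\ \hat x&=x+x\,G_L\,H,&\qquad\hat y&=y+H\,G_R\,y .\end{aligned} \tag{8}$$

### 4.3 Error propagation by expansion

Substitute (8) into the $2t+3$ factors of (6) and multiply out. Every term begins with $x$ and ends with $y$. Its factors alternate between *blocks* ($x$, $H$, $H_{A_j}$ or $y$) and *links* ($H^{-1}$ or an error). Use Lemma 3.1 to remove each link $H^{-1}$, merging the two blocks next to it. For instance, one term for $t=3$ is
$$x\,H^{-1}H_{A_1}\,G\,H_{A_2}\,H^{-1}\big(H\,F(A_3)\,H\big)H^{-1}y\;=\;x_{A_1}\,G\,H_{A_2}\,F(A_3)\,y .$$

The term without errors becomes $\omega(A_1\otimes\dots\otimes A_t)$. Every other term takes the form (5). The maps $C_i$ are its errors, with $k_i=1$ for $F$ and $k_i=0$ for $G,G_L,G_R$, and each $B_i$ is the possibly empty tensor product of the $A_j$ in a merged block.

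By Lemma 3.2 and (7), a term with $i$ errors $F$ and $j$ other errors has trace norm at most $(\sqrt d\,\Delta)^i\Delta^j$. There are $t$ possible positions for $F$ and $t+3$ for the other errors. Therefore
$$\|\omega^{\rm rec}_t-\omega_t\|_1\le\sum_{(i,j)\ne(0,0)}\binom ti\binom{t+3}j(\sqrt d\,\Delta)^i\Delta^j=(1+\sqrt d\,\Delta)^t(1+\Delta)^{t+3}-1 ,$$
which is (2).

Under the hypothesis of (3) we have $\delta\le\eta/10$, so $\Delta\le2\delta/\eta^2\le\epsilon/(5t\sqrt d)$. Since $t\sqrt d+t+3\le5t\sqrt d$, the right side of (2) is at most $\exp(\epsilon)-1\le2\epsilon$. This proves Theorem 2.2. ∎

## 5 Conclusions

The stability of the spectral reconstruction follows from two properties of the state. Its correlations have finite rank, so exact factors merge into marginals. Its marginals are density matrices, so they cost nothing in trace norm. The proof never refers to a memory system, which is why it does not matter whether the memory is quantum.

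The dependence on $\eta$ is optimal for worst-case errors in the three input marginals (Example B.2). We do not determine the optimal number of copies for a learner that may also measure longer segments.

## Appendix

Appendix A treats finite chains, and Appendix B gives the sharpness examples.

### A. Non-translation-invariant states on a finite chain

Let $\omega$ be a state on the sites $[1,N]$, and intersect all intervals below with $[1,N]$. Fix window lengths $l,l'$. For $1\le j<N$, let $\Omega_j$ be the correlation matrix between $[j-l+1,j]$ and $[j+1,j+l']$. As in [1], assume that $\Omega_j$ has the same rank as the correlation matrix between $[1,j]$ and $[j+1,N]$. Assume also that its nonzero singular values are at least $\eta\in(0,1]$. The input consists of self-adjoint estimates of the marginals on $[j-l+1,j+l']$ and $[j-l,j+l']$, for $1\le j\le N$, with Hilbert–Schmidt errors at most $\delta<\eta/2$.

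At each cut $1\le j<N$, the construction of Section 4.1 gives families $Y^j_a,X^j_b$ and matrices $H_j,\hat H_j$. For $j=0,N$, let both families consist of the single element $1\in\mathcal A_0$, so that $H_0=H_N=1$. For $A$ on site $j$, put $T_j(A)_{ab}=\omega(Y^{j-1}_a\otimes A\otimes X^j_b)$, and let $\hat T_j(A)$ be its estimate. In these bases, the reconstruction of [1] is
$$\omega^{\rm rec}(A_1\otimes\dots\otimes A_N)=\hat T_1(A_1)\,\hat H_1^{-1}\,\hat T_2(A_2)\cdots\hat H_{N-1}^{-1}\,\hat T_N(A_N).$$

**Theorem A.1.** With $\Delta=\delta/(\eta-2\delta)^2$,
$$\|\omega^{\rm rec}-\omega\|_1\le(1+\Delta)^{N-1}(1+\sqrt d\,\Delta)^N-1 .$$

*Proof.* As in Section 4.2, write
$$\hat H_j^{-1}=H_j^{-1}+G_j,\qquad\hat T_j(A)=T_j(A)+H_{j-1}F_j(A)H_j,$$
with $\|G_j\|_2,\|F_j\|_2\le\Delta$, and multiply out. The blocks are now the matrices $\big(\omega(Y^i_a\otimes B\otimes X^j_b)\big)_{ab}$, with $B$ on $[i+1,j]$. By the rank assumption at cut $j$, the determinant argument of Lemma 3.1 merges any two blocks joined by $H_j^{-1}$. The term without errors is therefore $\omega$.

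The proof of Lemma 3.2 uses only that each family is orthonormal and that $\varphi$ is a tensor product of marginals. It thus bounds each other term by a factor $\sqrt d\,\Delta$ for every $F_j$ and a factor $\Delta$ for every $G_j$. Summing over the terms gives the claim. ∎

### B. Sharpness of the bound

**Example B.1 (the factor $t\sqrt d$).** Let $\pi=|0\rangle\langle0|$ and $\omega_k=\pi^{\otimes k}$, so that $m=s=\eta=1$. Give LearnFCS the exact $\omega_1$ and $\omega_2$, together with
$$\hat\omega_3=\pi\otimes(\pi+\delta\mathbf 1/\sqrt d)\otimes\pi .$$
This input has precision $\delta$. The output is $(\pi+\delta\mathbf 1/\sqrt d)^{\otimes t}$, whose trace norm error is exactly $(1+\sqrt d\,\delta)^t-1$.

**Example B.2 (the factor $\eta^2$).** Let $d=32$. Choose distinct diagonal Pauli strings $P_{ij}$ on five qubits, for $0\le i,j\le4$, with $P_{00}=\mathbf 1$. For $0<\lambda\le\frac1{10}$ and $\theta\in\{0,\frac1{10}\}$, set
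$$w_{00}=1,\qquad w_{02}=w_{30}=\lambda,\qquad w_{23}=\theta,$$
and let all other $w_{ij}$ equal $\frac1{10}$. Summing over paths $i_0,\dots,i_t$ with $i_0=i_t=0$, define
$$\omega_t^\theta=d^{-t}\sum\ \bigotimes_{k=1}^tw_{i_{k-1}i_k}P_{i_{k-1}i_k}.$$

These operators are normalized and consistent under partial traces, because $P_{00}$ is the only string with nonzero trace. They are diagonal, with entries of the form $d^{-t}(M_1\cdots M_t)_{00}$, where $(M_k)_{ij}=\pm w_{ij}$ and $(M_k)_{00}=1$. Each $M_k$ preserves the cone $\{z\in\mathbb R^5:z_0\ge\max_i|z_i|\}$, since on this cone $(M_kz)_0\ge0.6z_0$ and $|(M_kz)_i|\le0.5z_0$ for $i\ne0$. Hence $\omega_t^\theta\ge0$.

The matrices $(\mathbb E_A)_{ij}=w_{ij}\operatorname{Tr}[P_{ij}A]/d$ give a realization of dimension $5$. The matrix $\Omega^{(1)}$ has the five nonzero singular values $w_{0i}w_{i0}/d$. So both states lie in $\mathcal S(5,1,\eta)$ with $\eta=\lambda/320$.

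The two states agree on one and two sites. On three sites they differ only through the path $0,2,3,0$, by $d^{-3/2}\lambda^2/10\le60\eta^2$ in Hilbert–Schmidt norm. However, their expectations of $P_{01}\otimes P_{12}\otimes P_{23}\otimes P_{34}\otimes P_{40}$ differ by $10^{-5}$, for every $\lambda$.

A single input therefore has precision $60\eta^2$ for two states whose five-site marginals are a fixed distance apart. Letting $\lambda\to0$ shows that no reconstruction rule satisfies (3) with $\eta^2$ replaced by a constant multiple of $\eta^\alpha$ for any $\alpha<2$.
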